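\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fl}{\mathrm{Fl}}
\newcommand{\su}{\mathrm{succ}}
\newcommand{\fin}{\mathrm{in}}
\newcommand{\fout}{\mathrm{out}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{A short proof of the polynomial-size linear programming bound for FIFO tree networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bouillard's polynomial-size linear program bounds the worst-case delay and backlog in locally stable FIFO tree networks with token-bucket arrival and shaping curves and rate-latency service curves. Here FIFO means that queues and links keep data in order, including simultaneous data.

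In this paper, we give a short proof of this theorem, with all the constraints of the program and for cumulative processes that may jump. The proof rests on one monotone map per server. It takes for granted only the classical TFA++ and SFA delay bounds, which are inputs of the program. The same argument bounds the output burst. As a consequence, it also justifies the bursts computed by the program for cyclic networks, when that program has a finite optimum and its delay constants are valid.
\end{abstract}

\section{Introduction}

Time-sensitive networks are dimensioned with worst-case bounds on delay and buffer occupancy. Whichever scheduler separates the traffic classes, the flows of one class usually share FIFO queues. The bounds therefore come from the analysis of a FIFO network, for which network calculus~\cite{LT2001,BBL18} is a standard tool.

\medskip

The available methods differ widely in cost. Total flow analysis (TFA++)~\cite{Gri04,ML17} and separated flow analysis (SFA) are fast, but can be pessimistic. The mixed-integer program of Bouillard and Stea~\cite{BS12,BS15} is exact, but has exponential size. Between the two, Bouillard~\cite{Bou20} proposed a polynomial-size linear program (PLP). It applies the service curve only once per server, and compensates with shaping constraints and with the TFA++ and SFA bounds. The main theorem of that paper~\cite[Theorem~6]{Bou20} states that, in a tree network, the optimum of PLP bounds the delay or the backlog of the flow of interest. The extensions to other topologies, and to DRR networks~\cite{TBL22}, depend on it.

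\medskip

As in~\cite{BJT10,BS12}, the theorem is proved by reading a feasible point off a trajectory, backwards from the sink. The delicate step is to attach an arrival date to each departure date. There may be no exact match when the processes jump, and there are too many when a server is idle. Moreover, the chosen dates must be ordered, and must obey the delay bound of a flow even if no data of that flow travels at these dates.

\paragraph{Objective and contributions.}
We keep the backward construction and settle all these points by one rule: \emph{take the last position in the queue, and then the last date, that are compatible with the next server}. We work with token-bucket and rate-latency curves, local stability, and the FIFO condition of Definition~\ref{def:adm}, which is implied by the FIFO property used in~\cite{Bou20}.
\begin{enumerate}
\item We prove the theorem from one short lemma describing this rule. A single implication, $(\star)$ below, places the service date and gives both the TFA++ and the SFA constraints. Jumps need no separate treatment, and nothing is borrowed from the exponential program.
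\item The computation that bounds the backlog also bounds the output burst. This yields a one-paragraph justification of the program for cyclic networks, when its optimum is finite and its delay constants are valid. Theorem~4, Lemma~3 and Theorem~8 of~\cite{Bou20} are no longer needed for this purpose.
\end{enumerate}
Statement numbers and comparisons refer to the arXiv version of~\cite{Bou20}; we have not compared our proof with the one in the journal version.

Section~\ref{sec:framework} sets the model, and Section~\ref{sec:soa} recalls the results we cite and the earlier proof. Section~\ref{sec:tree} contains the theorem and its proof. Section~\ref{sec:cyclic} deals with other topologies.

\section{Network calculus framework}
\label{sec:framework}

Vectors are compared coordinate-wise, and $|x|$ is the sum of the coordinates of $x$. A \emph{chain} is a totally ordered set of vectors. Within a chain, $x\leq y$ is equivalent to $|x|\leq|y|$, so a non-empty compact chain has a greatest element.

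\subsection{Network model}

A \emph{cumulative process} is a non-decreasing, left-continuous function $F:\R_+\to\R_+$ with $F(0)=0$. Its right limit at $t$ is written $F(t+)$.

The network has servers $1,\ldots,n$ and flows $f_1,\ldots,f_m$. Flow $f_i$ has an acyclic path $\pi_i$, a burst $b_i$ and a rate $r_i$. Server $j$ has the service curve $\beta_j(t)=R_j(t-T_j)_+$, with $R_j>0$, and the shaping curve $t\mapsto L_j+C_jt$. We write $\fl(j)$ for the set of flows crossing $j$, and $\fl(j,h)$ for those going directly from $j$ to $h$. If the latter set is not empty, $(j,h)$ is an \emph{arc}. We assume \emph{local stability}: $\sum_{i\in\fl(j)}r_i\leq R_j$ for all $j$.

A \emph{trajectory} gives each server $j$ two vectors of cumulative processes indexed by $\fl(j)$, the arrivals $A_j$ and the departures $D_j$, such that $D_j\leq A_j$ and such that $D_j$ and $A_h$ agree on $\fl(j,h)$.

\begin{definition}
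\label{def:adm}
A trajectory is \emph{admissible} if the following conditions hold.
\begin{itemize}
\item \emph{Arrival.} The arrival process $F$ of $f_i$ at its first server satisfies $F(t)-F(s)\leq b_i+r_i(t-s)$ for all $s\leq t$.
\item \emph{Shaping.} $|D_j(t)|-|D_j(s)|\leq L_j+C_j(t-s)$ for all $s\leq t$.
\item \emph{Service.} Every date $u$ has a \emph{service date} at server $j$, that is, some $v\in[0,u]$ with
\begin{equation}
\label{eq:service}
|D_j(u)|\geq|A_j(v)|+\beta_j(u-v).
\end{equation}
\item \emph{FIFO.} There are closed chains $Q_j\subseteq\R_+^{\fl(j)}$ such that, for all $t$,
\begin{itemize}
\item[(F1)] $A_j(t)$ and $D_j(t)$ belong to $Q_j$;
\item[(F2)] for every arc $(j,h)$, each $x\in Q_h$ with $x\leq A_h(t)$ agrees on $\fl(j,h)$ with some $w\in Q_j$.
\end{itemize}
\end{itemize}
\end{definition}

The service condition is the usual inequality $|D_j|\geq|A_j|*\beta_j$. Indeed, the infimum in this (min, plus) convolution is attained, by lower semi-continuity.

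\subsection{The FIFO condition}

Conditions (F1) and (F2) say that queues and links do not reorder data. To see this, order the data crossing $j$ as the queue does, ties included (as in~\cite{LeB18}). Let $Q_j$ be the set of vectors that record the amount of each flow in an initial segment of this order; we call them \emph{positions}. They form a chain, which is closed because unions and intersections of initial segments are initial segments. The data that entered, or left, before $t$ form an initial segment, hence (F1). For (F2), let $x$ be the position of a segment $S$ at $h$. Then $w$ is the position of the data that left $j$ before $t$ and are ahead of all data of $\fl(j,h)$ outside $S$.

The proof in~\cite{Bou20} uses FIFO in the following form: for all $t$, there is $s\leq t$ with $A_j(s)=D_j(t)$. This implies our condition. Take for $Q_j$ the closure of the range of $A_j$. Then (F1) is clear. In (F2), $x$ is some $A_h(u)$ or $A_h(u+)$, and we take $w=D_j(u)$ or $w=D_j(u+)$.

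\subsection{Tree networks and performances}

In a \emph{tree network}, every server $j\neq n$ has exactly one outgoing arc $(j,\su(j))$, and following the arcs leads to $n$. We add an exit node $\su(n)=n+1$, with
$$\fl(n+1)=\fl(n,n+1)=\fl(n),\qquad A_{n+1}=D_n,\qquad Q_{n+1}=Q_n,$$
so that (F2) also holds for $(n,n+1)$. Depths are given by $d(n+1)=0$ and $d(j)=d(\su(j))+1$. Let $\fin(i)$ be the first server of $f_i$, and $\fout(i)$ the successor of its last server. The $i$-th coordinates of $A_j$ and $D_j$ are written $F_i^{(j)}$ and $F_i^{(\su(j))}$.

A number $\delta\geq0$ \emph{bounds the delay} from a process $F$ to a process $G$ if $F(u)>G(t)$ implies $t-u\leq\delta$. The \emph{worst-case delay} of $f_i$ is the least $\delta$ that bounds the delay from $F_i^{(\fin(i))}$ to $F_i^{(\fout(i))}$ in all admissible trajectories. Its \emph{worst-case backlog} is the supremum of $F_i^{(\fin(i))}(t)-F_i^{(\fout(i))}(t)$ over these trajectories and all $t$.

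\section{State of the art}
\label{sec:soa}

\subsection{TFA++ and SFA}

TFA++ visits the servers from the leaves to the sink. It takes for $d_j^{TFA}$ the horizontal distance between $\beta_j$ and an arrival curve of $|A_j|$, which is obtained from the upstream delays and shapers.

SFA starts from $b_i^{(\fin(i))}=b_i$ and computes
$$\theta_i^{(j)}=T_j+\frac1{R_j}\sum_{i'\in\fl(j)\setminus\{i\}}b_{i'}^{(j)},\qquad b_i^{(\su(j))}=b_i^{(j)}+r_i\theta_i^{(j)},$$
$$d_i^{SFA}=\sum_{j\in\pi_i}\theta_i^{(j)}+\frac{b_i}{\min_{j\in\pi_i}\big(R_j-\sum_{i'\in\fl(j)\setminus\{i\}}r_{i'}\big)}.$$
We set $d_i^{SFA}=+\infty$ if the denominator vanishes. Otherwise $d_i^{SFA}$ is an affine, hence continuous, function of $b_i$.

The next theorem is classical, and it is the only result of network calculus that we use. Its second part is the FIFO residual service curve~\cite[Proposition~6.2.1]{LT2001}, combined with the usual output, concatenation and delay bounds.

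\begin{theorem}[\cite{Gri04,ML17,LT2001}]
\label{th:classical}
Consider a locally stable tree network.
\begin{enumerate}
\item In every admissible trajectory, $d_j^{TFA}$ bounds the delay from $|A_j|$ to $|D_j|$.
\item Suppose that a trajectory satisfies the arrival and service conditions, and that $A_j(u)$ and $D_j(t)$ are comparable for all $j$, $u$ and $t$. Then $d_i^{SFA}$ bounds the delay from $F_i^{(\fin(i))}$ to $F_i^{(\fout(i))}$.
\end{enumerate}
\end{theorem}

\subsection{Linear programming}

In~\cite{BS12,BS15}, each date at the output of a server produces two dates at its input, a FIFO date and a service date. PLP keeps the service date of the earliest output date only. Its basic version is justified in~\cite[Theorem~5]{Bou20} as a relaxation of the exponential program. For the complete version, the proof of~\cite[Theorem~6]{Bou20} picks FIFO dates $s$ with $A_j(s)=D_j(t)$, notes that the process variables lie between the left and right limits of the processes, and goes through the constraints. We reuse that observation in~\eqref{eq:sandwich}.

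The choice of $s$ is left open there, but it matters. In the empty trajectory, every $s\leq t$ satisfies $A_j(s)=D_j(t)$, and $t-s$ can exceed any delay bound. Choosing the last date is a known device for one server: it opens the proof of~\cite[Proposition~6.2.1]{LT2001}. We apply it to pairs made of a date and a position, so that it can be iterated along the tree. Our treatment of the SFA constraints formalizes the familiar reading of a virtual delay as the delay of a very small extra packet.

\section{The linear program for tree networks}
\label{sec:tree}

\subsection{Variables, constraints and statement}

Table~\ref{tab:plp} gives the program of~\cite[Section~4]{Bou20}, with two changes of notation. First, the dates of node $j$ are called $\bt_{j,0},\ldots,\bt_{j,d(j)}$. Second, the FIFO constraints of~\cite{Bou20} state that the variable standing for $F_i^{(j)}(t_{j,k})$ is the same at all nodes $j$ where it exists. We give it the single name $\bx_{i,k}$, for $0\leq k\leq d(\fin(i))$, and we abbreviate $\bX_{j,k}=\sum_{i\in\fl(j)}\bx_{i,k}$.

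\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|lll|}
\hline
\multicolumn{3}{|l|}{For each server $j$, with $h=\su(j)$ and $e=d(h)$:}\\
time & $\bt_{j,k+1}\leq\bt_{j,k}\leq\bt_{h,k}$ & $k\leq e$\\
service & $\bX_{j,e}\geq\bX_{j,e+1}+\beta_j(\bt_{h,e}-\bt_{j,e+1})$ & \\
shaping & $\bX_{j,k}-\bX_{j,l}\leq L_j+C_j(\bt_{h,k}-\bt_{h,l})$ & $k<l\leq e$\\
TFA++ & $\bt_{h,k}-\bt_{j,k}\leq d_j^{TFA}$ & $k\leq e$\\
\hline
\multicolumn{3}{|l|}{For each flow $f_i$, with $g=\fin(i)$ and $o=\fout(i)$:}\\
monotony & $\bx_{i,k+1}\leq\bx_{i,k}$ & $k<d(g)$\\
arrival & $\bx_{i,k}-\bx_{i,l}\leq b_i+r_i(\bt_{g,k}-\bt_{g,l})$ & $k<l\leq d(g)$\\
SFA & $\bt_{o,k}-\bt_{g,k}\leq d_i^{SFA}$ & $k\leq d(o)$\\
\hline
\end{tabular}
\caption{Constraints of PLP. The service line stands for two linear inequalities.}
\label{tab:plp}
\end{table}

Let the flow of interest $f_i$ end at server $n$, and let $g=\fin(i)$.

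\paragraph{Delay objective} Maximize $\bt_{n+1,0}-\bt_{g,0}$.

\paragraph{Backlog objective} Maximize $\ba-\bx_{i,0}$, where the new variable $\ba$ is subject to
\begin{equation}
\label{eq:backlog}
\ba-\bx_{i,k}\leq b_i+r_i(\bt_{n+1,0}-\bt_{g,k})\qquad\text{for all }k\leq d(g).
\end{equation}

\begin{theorem}
\label{th:main}
Consider a locally stable FIFO tree network as in Section~\ref{sec:framework}, and a flow $f_i$ ending at server $n$. Let $\Delta$ and $B$ be the optimal values of PLP for the delay and backlog objectives.
\begin{enumerate}
\item The worst-case delay of $f_i$ is at most $\Delta$.
\item The worst-case backlog of $f_i$ is at most $B$.
\item In every admissible trajectory, $F_i^{(n+1)}(\tau')-F_i^{(n+1)}(\tau)\leq B+r_i(\tau'-\tau)$ for all $\tau\leq\tau'$.
\end{enumerate}
\end{theorem}

Parts 1 and 2 are Theorem~6 of~\cite{Bou20}. They contain its Theorem~5, which has fewer constraints. Part 3 is obtained there from a separate result~\cite[Theorem~4]{Bou20}, which follows~\cite{Bou19}; see~\cite{TBL22} for aggregates of flows.

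\subsection{Crossing one server backwards}

Fix an admissible trajectory. A \emph{mark} at node $j$ is a pair $(t,x)\in\R_+\times Q_j$ such that $A_j(t)\leq x\leq A_j(t+)$: it is a position that the arrivals reach at date $t$. Given a server $j$ and a mark $(t,x)$ at $h=\su(j)$, define $\Phi_j(t,x)=(s,y)$ by
\begin{align*}
y&=\max\{q\in Q_j \mid q\leq D_j(t+),\ \text{and } q\leq x\text{ on }\fl(j,h)\},\\
s&=\max\{v\in[0,t]\mid |A_j(v)|\leq|y|\}.
\end{align*}

\begin{lemma}
\label{lem:phi}
The map $\Phi_j$ is well defined and non-decreasing. The pair $(s,y)$ is a mark at $j$, the vector $y$ agrees with $x$ on $\fl(j,h)$, and $D_j(t)\leq y\leq D_j(t+)$. Moreover, for all $v\leq t$,
\begin{equation}
\label{eq:star}
|A_j(v)|\leq|D_j(t)|\ \Longrightarrow\ v\leq s.\tag{$\star$}
\end{equation}
\end{lemma}

\begin{proof}
On $\fl(j,h)$, we have $D_j(t)\leq x\leq D_j(t+)$. The first set is thus a compact chain containing $D_j(t)$, so $y$ exists and $y\geq D_j(t)$. Let $w$ be given by (F2) for $x$. The first set also contains $\min(w,D_j(t+))$, which agrees with $x$ on $\fl(j,h)$; hence so does $y$.

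The second set contains $0$ and is closed by left-continuity, so $s$ exists, and \eqref{eq:star} follows from $D_j(t)\leq y$. As $Q_j$ is a chain, $A_j(s)\leq y\leq A_j(v)$ for all $v\in(s,t]$, the first inequality holding also when $s=t$. This gives $y\leq A_j(s+)$ if $s<t$; if $s=t$, then $y\leq D_j(t+)\leq A_j(t+)$. Finally, both sets grow with $(t,x)$, so $\Phi_j$ is non-decreasing.
\end{proof}

\subsection{Proof of the bounds}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix an admissible trajectory and a date $\tau$. We define marks $p_{j,k}$ from the sink to the leaves, starting from $p_{n+1,0}=(\tau,D_n(\tau))$. For a server $j$, with $h=\su(j)$ and $e=d(h)$, set
$$p_{j,k}=\Phi_j(p_{h,k})\quad(k\leq e),\qquad p_{j,e+1}=(v,A_j(v)),$$
where $v$ is any service date, at server $j$, of the date of $p_{h,e}$. Since $\Phi_j$ preserves the coordinates in $\fl(j,h)$, we may write $p_{j,k}=(t_{j,k},(x_{i,k})_{i\in\fl(j)})$ with $x_{i,k}$ independent of $j$. By Lemma~\ref{lem:phi},
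\begin{equation}
\label{eq:sandwich}
F_i^{(j)}(t_{j,k})\leq x_{i,k}\leq F_i^{(j)}(t_{j,k}+)\qquad\text{for } j\in\pi_i\cup\{\fout(i)\},\ k\leq d(j).
\end{equation}
We claim that $\bt_{j,k}=t_{j,k}$, $\bx_{i,k}=x_{i,k}$ is a feasible point. We use the letters $h,e,g,o$ as in Table~\ref{tab:plp}.

\medskip\noindent\emph{Time and monotony.}
By definition, $t_{j,k}\leq t_{h,k}$. By~\eqref{eq:service} and~\eqref{eq:star}, $v\leq t_{j,e}$, and hence $p_{j,e+1}\leq p_{j,e}$. As $\Phi_j$ is non-decreasing, induction from the sink gives $p_{j,0}\geq\cdots\geq p_{j,e+1}$. In particular, all dates are at most $\tau$.

\medskip\noindent\emph{Service, arrival and shaping.}
The service constraint is~\eqref{eq:service} at $u=t_{h,e}$, because $\bX_{j,e}\geq|D_j(t_{h,e})|$ and $\bX_{j,e+1}=|A_j(v)|$. For $k<l$, \eqref{eq:sandwich} gives
$$x_{i,k}-x_{i,l}\leq F_i^{(g)}(t_{g,k}+)-F_i^{(g)}(t_{g,l})\leq b_i+r_i(t_{g,k}-t_{g,l}).$$
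The same line for $|D_j|$, at the dates $t_{h,k}$ and $t_{h,l}$, gives the shaping constraint.

\medskip\noindent\emph{TFA++.}
If $t_{j,k}<u\leq t_{h,k}$, then $|A_j(u)|>|D_j(t_{h,k})|$ by~\eqref{eq:star}, so $t_{h,k}-u\leq d_j^{TFA}$ by Theorem~\ref{th:classical}. Hence $t_{h,k}-t_{j,k}\leq d_j^{TFA}$.

\medskip\noindent\emph{SFA.}
Fix a flow $f_i$ and $k\leq d(o)$. We send an extra packet of $f_i$, of size $\eps>0$, along the marks of index $k$: for each $j\in\pi_i\cup\{o\}$, add $\eps$ to $F_i^{(j)}(u)$ for all $u>t_{j,k}$. The arrival condition then holds with burst $b_i+\eps$. Consider a server $j\in\pi_i$, and put $(s,y)=p_{j,k}$ and $t=t_{h,k}$.
\begin{itemize}
\item We still have $D_j\leq A_j$, as $s\leq t$.
\item The values of $A_j$ and $D_j$ remain comparable: those that are raised were at least $y$, and the others are at most $y$.
\item Each instance of~\eqref{eq:service} remains true. If $u>t$, its left side gains $\eps$ and its right side gains at most $\eps$. If $u\leq t$, then $v\leq s$ by~\eqref{eq:star}, and neither side changes.
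\end{itemize}
So the second part of Theorem~\ref{th:classical} applies to the new trajectory. There, by~\eqref{eq:sandwich}, $F_i^{(g)}(u)\geq x_{i,k}+\eps>F_i^{(o)}(t_{o,k})$ for all $u>t_{g,k}$. Hence $t_{o,k}-t_{g,k}$ is at most the SFA bound for the burst $b_i+\eps$. Letting $\eps\to0$ gives the SFA constraint, and the claim is proved.

\medskip\noindent\emph{Objectives.}
Return to the original trajectory and let $f_i$ be the flow of interest, so that $x_{i,0}=F_i^{(n+1)}(\tau)$. If $F_i^{(g)}(u)>F_i^{(n+1)}(\tau)$, then $u>t_{g,0}$ by~\eqref{eq:sandwich}, and so $\tau-u\leq\tau-t_{g,0}\leq\Delta$. This is part~1.

For $\tau'\geq\tau$, the value $\ba=F_i^{(g)}(\tau')-r_i(\tau'-\tau)$ satisfies~\eqref{eq:backlog}, by~\eqref{eq:sandwich} and the arrival condition between $t_{g,k}$ and $\tau'$. Therefore
$$F_i^{(g)}(\tau')-F_i^{(n+1)}(\tau)\leq B+r_i(\tau'-\tau).$$
Part~2 is the case $\tau'=\tau$, and part~3 follows from $F_i^{(n+1)}\leq F_i^{(g)}$.
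\end{proof}

Condition (F2) cannot be dropped: the theorem fails if a link may reorder simultaneous data.

\begin{example}
Two flows cross servers 1 and 2, with $(b_1,r_1)=(1,0)$, $(b_2,r_2)=(0,1)$, $\beta_j(t)=2(t-1)_+$ and $L_j=C_j=2$. Adding the service constraints and using the arrival and time constraints gives
$$2(\bt_{3,0}-\bt_{1,2})-4\leq\bX_{1,0}-\bX_{1,2}\leq1+2(\bt_{1,0}-\bt_{1,2}),$$
so $\Delta\leq5/2$. Now let $f_1$ send one unit at date 0, and let $f_2$ send at rate 1 during $[0,1]$. Server 1 releases both units at date 1. Server 2 serves $f_2$ during $[2,5/2]$ and then $f_1$ during $[5/2,3]$. All the conditions except (F2) hold, and the delay of $f_1$ is 3.
\end{example}

\section{Feed-forward networks and cyclic dependencies}
\label{sec:cyclic}

Consider now any topology. Following~\cite[Sections~5.2 and~6.1]{Bou20}, remove arcs until a forest of tree networks remains, and split the flows into \emph{pieces} at the removed arcs. Let $Z$ be the set of pieces that start after a removed arc. For $z\in Z$, let $G_z$ be its arrival process, $r_z$ the rate of its flow, and $z^-$ the preceding piece, whose departure process is $G_z$.

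For $c\in\R_+^Z$, let $\cL_z(c)$ be the value of the backlog program of $z^-$ when the pieces in $Z$ have bursts $c$. This program is written for the sub-tree rooted at the last server of $z^-$, with two conventions.
\begin{itemize}
\item Its delay constants do not depend on $c$, and they are \emph{valid}. This means that each $d_j^{TFA}$ is $+\infty$ or bounds the delay of server $j$ in the original network, and that each SFA constant is $+\infty$ or is computed in the sub-tree from bursts already known to hold.
\item For any set of pieces that start after the same removed arc $(j,j')$, it may include the shaping constraints of server $j$ for their sum, at the dates of $j'$. These follow from~\eqref{eq:sandwich}, like the other shaping constraints.
\end{itemize}
In particular, $z^-$ may stay in its shaped group, whereas it is taken out in~\cite{Bou20}. The bursts appear linearly, and only as upper bounds. So $\cL$ is non-decreasing, and
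\begin{equation}
\label{eq:cyclic}
\max\Big\{\sum_{z\in Z}c_z \;\Big|\; 0\leq c\leq\cL(c)\Big\}
\end{equation}
is a single linear program, with one copy of the variables for each $z$.

\begin{corollary}
Consider a locally stable FIFO network as in Section~\ref{sec:framework}, of any topology. Suppose that the delay constants are valid and that~\eqref{eq:cyclic} has a finite optimum, attained at $c^*$. Then, in every admissible trajectory, $G_z(\tau')-G_z(\tau)\leq c_z^*+r_z(\tau'-\tau)$ for all $z\in Z$ and $\tau\leq\tau'$.
\end{corollary}

\begin{proof}
As in the time-stopping method~\cite{LT2001}, fix a horizon $H>0$, and let
$$c_z=\sup_{\tau\leq\tau'<H}\big(G_z(\tau')-G_z(\tau)-r_z(\tau'-\tau)\big)\in[0,G_z(H)].$$
Let $\tau\leq\tau'<H$. The point built from $\tau$ in the proof of Theorem~\ref{th:main} has all its dates in $[0,\tau]$, so it satisfies the arrival constraints and~\eqref{eq:backlog} with the bursts $c$. The other constraints do not involve $c$, and hold as before. The proof of part~3 thus gives $c\leq\cL(c)$. As $\cL$ is non-decreasing, $\max(c,c^*)$ is feasible for~\eqref{eq:cyclic} (this step is the one of~\cite[Lemma~4]{Bou20}). Optimality of $c^*$ forces $c\leq c^*$, and $H$ is arbitrary.
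\end{proof}

With the bursts $c^*$, Theorem~\ref{th:main} bounds the delay of each piece, and these bounds add up along each flow.

\section{Conclusion}

The validity of PLP in FIFO trees comes down to one monotone map per server. Because this map selects the last possible date, the dates come out ordered, they respect the server delays, and an extra packet can follow them without breaking any service guarantee. The same feasible point then bounds the delay, the backlog and the output burst.

The extra-packet argument uses only two facts about SFA: the second part of Theorem~\ref{th:classical}, and continuity in the burst. Any other per-flow bound with these two properties can be added to the program in the same way. It would be interesting to know which of them improve PLP enough to justify their cost.

\end{document}
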